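# Probability and entropy from axioms of independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We describe stochastic independence without reference to a probability. A symmetric relation on a σ-algebra is the independence relation of a nonatomic probability if and only if it satisfies five conditions, none of which involves numbers or a comparison of events by likelihood. The probability is unique. We then show that every subadditive real function of finite partitions which is additive with respect to such a relation is a nonnegative combination of the Shannon and Hartley entropies. No symmetry, monotonicity or continuity of the function is assumed.

## 1. Introduction

The **Shannon entropy** $H_1(p)=\sum p_i\log\frac1{p_i}$ and the **Hartley entropy** $H_0(p)=\log\#\{i:p_i>0\}$ are functions of a finite probability vector $p$. (Logarithms are to base 2.) The first characterisations of $H_1$ rest on the grouping axiom, in which probabilities appear as explicit weights; see [1]. Aczél, Forte and Ng [2] found that the weights can be avoided. If an entropy ignores zeros and the order of the $p_i$, is subadditive, and is additive on independent experiments, then it is $aH_1+bH_0$ with $a,b\ge0$.

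Two things are still taken for granted here. One is that entropy depends on events only through their probabilities. The other is that there is a probability to begin with.

Paszkiewicz and Sobieszek [16] dropped the first assumption. On a nonatomic probability space they studied the real functions $I$ of finite algebras of events such that

$$I(\mathcal A\vee\mathcal B)=I(\mathcal A)+I(\mathcal B)\qquad\text{whenever }\mathcal A\perp\mathcal B. \tag{1}$$

Here $\perp$ denotes independence and $\mathcal A\vee\mathcal B$ is the algebra generated by $\mathcal A\cup\mathcal B$. They showed that a continuous solution is a function of the probabilities of the atoms plus a term $\sum\mathfrak m(A_i)\log\frac1{P(A_i)}$, where $\mathfrak m$ is a signed measure. Discontinuous solutions are treated in [17].

Now, the probability enters equation (1) only through the relation $\perp$. This suggests dropping the second assumption too, and taking $\perp$ as the primitive notion. Our aim is to show that this can be done.

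Consider a σ-algebra of events with a symmetric relation $\perp$. Write $AB$ for $A\cap B$, and call $A$ **trivial** if $A\perp A$. We impose the following conditions.

- **(A1) Additivity.** The events independent of a given event include $\Omega$ and are closed under complements and countable disjoint unions.
- **(A2) Associativity.** If $A\perp B$ and $B\perp C$, then $AB\perp C$ is equivalent to $A\perp BC$.
- **(A3) Exclusion.** Two disjoint nontrivial events are never independent.
- **(A4) Extension.** If $A$ is an atom of a finite algebra $\mathcal A$ and $F\subset A$ is an event, then $F=AB$ for some $B$ independent of every member of $\mathcal A$.
- **(A5) Nondegeneracy.** There exist two independent nontrivial events.

The first three are elementary properties of stochastic independence. The fourth says that a question which is asked only when $A$ occurs can be asked in the remaining cases too, in such a way that the answer tells nothing about $\mathcal A$. It takes the place of the Darboux property in [16], and is a form of the functional representation lemma of information theory [5].

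The main result is the following.

*A symmetric relation satisfies (A1)–(A5) if and only if there is a countably additive nonatomic probability $P$ such that*

$$A\perp B\iff P(AB)=P(A)P(B).$$

*This probability is unique. For such a relation, the subadditive solutions of (1) are exactly the nonnegative combinations of the Shannon and Hartley entropies of $P$.*

Thus the real scale, the countably additive measure and the product rule are all consequences of the laws of independence. The statement about entropy appears to be new even when $P$ is given.

Let us mention the closest earlier work. Kolmogorov [9, Ch. I, §5] singled out independence as the notion that sets probability theory apart from measure theory, but he defined it through $P$. Domotor [4] and Luce and Narens [11] admit independence as a primitive, though alongside an ordering "at least as probable as". Ingarden and Urbanik [7] obtain probability from a numerical information function, whose axioms include counterparts of grouping and symmetry. Chen, Rubin and Vitale [3] proved that a nonatomic probability is determined by its independent pairs, so the uniqueness above is theirs. Geiger, Paz and Pearl [6] axiomatised the implications between independence statements about finitely many random variables. Li [10] showed that, within a given probability space, many notions are definable from independence. We know of no earlier theorem that constructs a probability on a given σ-algebra from an independence relation alone.

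The two halves of the result are Theorems 1 and 2 in Section 4. The main difficulty is that the axioms provide no way of comparing two events. They also contain no countable chain condition, so the usual exhaustion arguments are not available. The proof of Theorem 1 has three parts.

**I.** (Lemmas 4–6 and Proposition 1, Section 3.) Fix a nontrivial event $A$. Regard $F\subset A$ and $G\subset\Omega\setminus A$ as equal fractions when $F\cup G\perp A$. This generates an equivalence relation. Associativity lets us multiply fractions, and multiplication shows that any two fractions are comparable.

**II.** (Propositions 2 and 3, Section 4.) Fractions are real numbers. This gives a probability $P_A$ on each nontrivial event $A$.

**III.** (Proposition 4, Section 4.) The separately constructed $P_A$ are the conditional probabilities of a single $P$.

The passage from an equivalence relation to a real measure follows Hölder's method, as in the dimension theories of von Neumann [15] and Maharam [14]. A related use of multiplication occurs in [19], where $[0,1]$ is characterised among countably complete effect monoids. There the operations on the values are postulated, while here they have to be constructed.

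## 2. Basic notions and notation

Throughout, $\mathcal F$ is a Boolean σ-algebra with greatest element $\Omega$ and least element $\emptyset$. The reader may take it to be a σ-algebra of sets. By the Loomis–Sikorski theorem it is always a quotient of one by a σ-ideal, so results quoted for measure spaces apply to it.

We write $A^c$ for the complement of $A$. The symbols $A+B$ and $\sum A_n$ denote unions of disjoint events, and $A-B$ denotes the difference when $B\subset A$. The family of finite subalgebras of $\mathcal F$ is $\mathfrak A$, and $\sigma(A,B,\dots)$ is the algebra generated by the listed events. We write $B\perp\mathcal A$ if $B\perp A$ for all $A\in\mathcal A$, and $\mathcal A\perp\mathcal B$ if this holds for all $B\in\mathcal B$. A probability is countably additive unless we say otherwise.

We shall use **Lyapunov's theorem** [12]: the range of a nonatomic, countably additive measure with values in $\mathbb R^n$ is convex.

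**Definition 1.** An **independence** on $\mathcal F$ is a symmetric relation that satisfies (A1)–(A5).

By (A1), the events independent of a given one are also closed under finite sums and under differences, since $B-C=(B^c+C)^c$.

**Definition 2.** Given an independence, a function $I\colon\mathfrak A\to\mathbb R$ is an **additive partition entropy** if it satisfies (1). It is **subadditive** if $I(\mathcal A\vee\mathcal B)\le I(\mathcal A)+I(\mathcal B)$ for all $\mathcal A,\mathcal B\in\mathfrak A$.

**Example 1.** Stochastic independence for a nonatomic probability $P$ is an independence. The trivial events are those of probability 0 or 1, and (A1), (A3), (A5) are clear. In (A2) both sides say that $P(ABC)=P(A)P(B)P(C)$. In (A4) take $B=F$ if $P(A)=0$. Otherwise add to $F$ the fraction $P(F\mid A)$ of every other atom of $\mathcal A$.

The next examples show that none of the five conditions can be omitted from Theorem 1.

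**Example 2.** For Borel subsets of $[0,1]$ let $A\perp B$ mean $\mathcal E(1_A,1_B)=0$, where

$$\mathcal E(u,v)=\iint\big(u(x)-u(y)\big)\big(v(x)-v(y)\big)(1+xy)\,dx\,dy .$$

Conditions (A1) and (A3) are immediate. For (A4), minimise $\mathcal E(u,u)$ over the functions equal to $1_F$ on $A$ and constant on each other atom $A_j$. Truncation gives a minimiser with values in $[0,1]$, and it satisfies $\mathcal E(u,1_{A_j})=0$ for all $j$. By Lyapunov's theorem we can replace $u$ on $A^c$ by an indicator without disturbing these equations. This proves (A4), and (A5) follows from it.

For nontrivial $A$ and $G,G'\subset A^c$, ask whether some $F\subset A$ makes both $F+G$ and $F+G'$ independent of $A$. In Example 1 this happens exactly when $P(G)=P(G')$, whatever $A$ is. Here it happens exactly when $\int_G(1+cy)\,dy=\int_{G'}(1+cy)\,dy$, where $c$ is the barycentre of $A$. So the relation does not come from a nonatomic probability, and (A2) is needed.

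**Example 3.** On the unit square with Lebesgue measure, conditional independence given the first coordinate satisfies all the conditions except (A3). Stochastic independence on the four outcomes of two fair coins satisfies all except (A4). The relation that holds for every pair satisfies all except (A5).

**Example 4.** For $A\subset\mathbb N$ let $P(A)$ be the limit of $\#(A\cap[1,n])/n$ along a free ultrafilter. This is a finitely additive probability with the Darboux property. Its independence relation satisfies everything except the requirement on infinite unions in (A1).

## 3. Some introductory statements

Fix an independence $\perp$. No real numbers occur in this section.

**Lemma 1.** *If $A\perp B$ and $F\subset AB$, then there is $D\subset B$ with $D\perp A$ and $AD=F$. In particular, if $A\perp B$ and $AB=\emptyset$, then $A$ is independent of every subevent of $B$.*

*Proof.* If $AB=\emptyset$, take $D=\emptyset$. Otherwise (A4) gives $C\perp\sigma(A,B)$ with $ABC=F$. By (A2) we have $A\perp BC$, so we take $D=BC$. For the last statement apply the first one to $A^c$ and $B$. ∎

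Call an event **null** if all its subevents are trivial.

**Lemma 2.** *The null events form a proper σ-ideal. Every trivial event is null or has a null complement. The relation $A\perp B$ is not affected when $A$ and $B$ are changed by null events.*

*Proof.* Let $T$ be trivial. Then $T\perp T^c$. By Lemma 1 and (A1), $T$ is independent of all subevents of $T^c$ and of $T$, hence of all events. Together with (A1), this gives the last statement. It also shows that a countable sum of trivial events is trivial, so the null events form a σ-ideal. The ideal is proper by (A5).

Finally, two applications of Lemma 1 give $F\perp G$ for all $F\subset T$ and $G\subset T^c$. By (A3), the events $T$ and $T^c$ cannot both have nontrivial subevents. ∎

Conditions (A1)–(A5) pass to the quotient of $\mathcal F$ by the null ideal, because finite and countable partitions can be lifted. *Until Theorem 1 we work in this quotient.* Thus only $\emptyset$ and $\Omega$ are trivial, and (A3) takes the form

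$$A\perp B,\quad A\ne\emptyset,\quad B\neq\emptyset\quad\Longrightarrow\quad AB\ne\emptyset. \tag{2}$$

**Lemma 3.** *The algebra $\mathcal F$ has no atoms.*

*Proof.* By (A5) and (2), $\Omega$ is a sum of four nonempty events. So if $X$ is an atom, then $X^c$ has a nonempty proper subevent $F$. By (A4) there is $B\perp X$ with $BX^c=F$. Both $B$ and $B^c$ are nonempty, so by (2) both meet $X$. This is impossible. ∎

Fix now a nontrivial event $A$. We call $A$ and $A^c$ the two **sides**, and an event contained in one of them **one-sided**. Events $F\subset A$ and $G\subset A^c$ are **partners** if $F+G\perp A$.

The two sides are partners. By (A1), disjoint pairs of partners can be added, and nested pairs can be subtracted. By Lemma 1, if two events are partners, then each subevent of either one has a partner inside the other. By (2), the only partner of $\emptyset$ is $\emptyset$.

**Lemma 4.** *Two events with a common partner have the same partners.*

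*Proof.* By the symmetry between the sides, it suffices to prove the following for $F,F'\subset A$ and $G,G'\subset A^c$: if

$$(F,G),\qquad(F',G),\qquad(F',G')$$

are pairs of partners, then so is $(F,G')$.

Suppose first that $FF'=\emptyset$ and $GG'=\emptyset$. Then we add the first and third pairs and subtract the second.

Suppose next only that $FF'=\emptyset$. Put $L=GG'$, and choose partners $K\subset F$ and $K'\subset F'$ of $L$. Subtraction gives the pairs

$$(F-K,\,G-L),\qquad(F'-K',\,G-L),\qquad(F'-K',\,G'-L).$$

By the first case, $F-K$ and $G'-L$ are partners. Now add $(K,L)$.

In general put $K=FF'$, and choose partners $L\subset G$ and $L'\subset G'$ of $K$. Subtraction gives

$$(F-K,\,G-L),\qquad(F'-K,\,G-L),\qquad(F'-K,\,G'-L').$$

By the second case, $F-K$ and $G'-L'$ are partners. Now add $(K,L')$. ∎

For one-sided events write $X\sim Y$ if $X$ and $Y$ are partners or have a common partner. By Lemma 4 this is an equivalence relation, and equivalent events on opposite sides are partners. An event equivalent to $X$ will be called a **copy** of $X$. We write $X\preceq Y$ if $Y$ contains a copy of $X$.

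**Lemma 5.** *The relation $\sim$ has the following properties.*

*(a) If $X\sim Y$, then every subevent of $X$ has a copy inside $Y$.*

*(b) If $X\sim Y$ and $X'\sim Y'$, where $X'\subset X$ and $Y'\subset Y$, then $X-X'\sim Y-Y'$. In particular, no event is equivalent to a proper subevent of itself.*

*(c) If $X_n\sim Y_n$ for all $n$, and the finite or countable sums $\sum X_n$ and $\sum Y_n$ are one-sided, then $\sum X_n\sim\sum Y_n$.*

*(d) A side cannot contain infinitely many disjoint copies of a nonempty event.*

*Proof.* For events on opposite sides we already know (a)–(c). So let them lie on the same side.

For (a), pass through a common partner. For (b), choose a partner $Z$ of $X$ and a partner $Z'\subset Z$ of $X'$. They are partners of $Y$ and $Y'$ as well, so $Z-Z'$ is a common partner of the two differences. If $X\sim Y\subset X$, then subtracting $Y\sim Y$ gives $X-Y\sim\emptyset$, so $X=Y$.

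For (c), choose disjoint partners $Z_n$ of $X_n$ one after another. This is possible because at each stage the unused parts of the two sides are partners. Then $\sum Z_n$ is a partner of both sums.

For (d), let $X_1,X_2,\dots$ be disjoint and equivalent. By (c) we have $\sum_{n\ge1}X_n\sim\sum_{n\ge2}X_n$, and (b) gives $X_1=\emptyset$. ∎

By (a), the relation $\preceq$ is transitive and depends only on equivalence classes. We now multiply classes.

**Lemma 6.** *To any $F\subset A$ and $G\subset A^c$ one can assign an equivalence class $F*G$ so that the following holds.*

*(a) If $B\perp A$, $B\perp G$ and $BA=F$, then $BG\in F*G$. If $C\perp A$, $C\perp F$ and $CA^c=G$, then $CF\in F*G$.*

*(b) The class $F*G$ does not decrease, in the sense of $\preceq$, when $F$ or $G$ is enlarged. It is the class of $\emptyset$ only if $F=\emptyset$ or $G=\emptyset$.*

*(c) If $G'\subset A^c$ and $G\sim G'$, then $F*G=F*G'$.*

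*Proof.* Events $B$ and $C$ as in (a) exist by (A4). Take any such pair. We have $C\perp A^c$, $A^c\perp B$ and $CA^c=G\perp B$. So (A2) gives $C\perp A^cB$. Since also $C\perp F=AB$, we get

$$B\perp C. \tag{3}$$

Now $A\perp B$, $B\perp C$ and $AB\perp C$, so (A2) gives $A\perp BC$. As $BC=CF+BG$, the events $CF$ and $BG$ are partners. Since $B$ and $C$ were chosen separately, all the events $BG$ and $CF$ lie in one class. This defines $F*G$ and proves (a).

For $G\subset G'$, condition (A4) gives one $B$ that serves both $G$ and $G'$, and then $BG\subset BG'$. For $F\subset F'$ we use one $C$ in the same way. If $F$ and $G$ are nonempty, then $BG\neq\emptyset$ by (2). This proves (b).

For (c), choose $B\perp\sigma(A,G,G')$ with $BA=F$, and let $C$ be as in (a). By (3), $B$ is independent of $C-G=CA$. The event $CA$ is a partner of $G$, hence of $G'$. Thus $D=CA+G'$ satisfies

$$A\perp D,\qquad D\perp B,\qquad AD\perp B.$$

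By (A2), $A$ is independent of $DB=CF+BG'$. So $BG'\sim CF$, as required. ∎

**Proposition 1.** *For any one-sided events $X$ and $Y$ we have $X\preceq Y$ or $Y\preceq X$.*

*Proof.* After passing to partners, it suffices to compare $F_1\subset A$ with $G_1\subset A^c$. Given $F_n$ and $G_n$, use Lemma 6(a) to choose $X_n\subset F_n$ and $Y_n\subset G_n$, both in the class $F_n*G_n$. Put

$$F_{n+1}=F_n-X_n,\qquad G_{n+1}=G_n-Y_n .$$

Let $F_\infty=\bigcap F_n$ and $G_\infty=\bigcap G_n$. By Lemma 6(b), each of the disjoint events $Y_n$ contains a member of the class $F_\infty*G_\infty$. By Lemma 5(d) this is the class of $\emptyset$. Hence $F_\infty=\emptyset$ or $G_\infty=\emptyset$. Since $\sum X_n\sim\sum Y_n$, we get $F_1\preceq G_1$ in the first case and $G_1\preceq F_1$ in the second. ∎

## 4. The main result

We keep the nontrivial event $A$ fixed for the moment.

**Proposition 2.** *There is a function $\mu$ on one-sided events which is a strictly positive nonatomic probability on each side and satisfies*

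$$X\sim Y\iff\mu(X)=\mu(Y).$$

*Every nonnegative, finitely additive real function on the subevents of one side which is constant on equivalence classes is a multiple of $\mu$.*

*Proof.* Let $U$ and $X$ be one-sided, with $U\ne\emptyset$. Remove copies of $U$ from $X$ one at a time for as long as possible. By Lemma 5(d) this stops after a finite number $N(X,U)$ of steps. By Lemma 5(a,b), that number does not depend on the choices made, and is the same for equivalent $X$. By Proposition 1, the remainder is equivalent to a proper subevent of $U$.

For disjoint $X,Y$ on one side we have

$$0\le N(X+Y,U)-N(X,U)-N(Y,U)\le1. \tag{4}$$

Indeed, if the sum of the two remainders contained two disjoint copies of $U$, it would be equivalent to a proper subevent of itself.

Using Lemma 3, divide $A$ into $k$ nonempty parts, and let $U_k$ be a smallest of them in the sense of $\preceq$. Then $N(A^c,U_k)=N(A,U_k)\ge k$. The functions

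$$X\mapsto N(X,U_k)/N(A,U_k)$$

take values in $[0,1]$. Let $\mu$ be a cluster point of this sequence in the topology of pointwise convergence. It is constant on classes, and by (4) it is a finitely additive probability on each side. Note that $\mu(U_k)\le1/k$.

If $X\neq\emptyset$, then $A$ is a sum of $N(A,X)+1$ events, each of them $\preceq X$. Hence $\mu(X)>0$. By Proposition 1 it follows that $X\preceq Y$ exactly when $\mu(X)\le\mu(Y)$, and that $X\sim Y$ exactly when $\mu(X)=\mu(Y)$.

To prove countable additivity, let $X=\sum X_n$ be one-sided and put $\delta=\mu(X)-\sum\mu(X_n)\ge0$. Given $k$, choose $m$ with $\sum_{n>m}\mu(X_n)\le\mu(U_k)$. We can then place disjoint copies of $X_{m+1},X_{m+2},\dots$ inside $U_k$, one after another. By Lemma 5(c),

$$\delta\le\mu\Big(\sum_{n>m}X_n\Big)\le\mu(U_k)\le\frac1k .$$

So $\delta=0$. The measure $\mu$ is nonatomic by Lemma 3.

Finally, a function as in the last statement has the form $g\circ\mu$. Since $\mu$ is nonatomic, $g$ is defined on all of $[0,1]$ and is additive there. Being nonnegative, it is linear. ∎

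In particular $\mu$ is unique, and it is the same for $A$ and for $A^c$. So for every nontrivial $A$ we obtain a probability $P_A$ on $\mathcal F$, concentrated on $A$, by putting $P_A(B)=\mu(AB)$.

**Proposition 3.** *Let $A$ be nontrivial.*

*(a) We have $B\perp A$ if and only if $P_A(B)=P_{A^c}(B)$.*

*(b) If $\emptyset\ne G\subset A^c$, $B\perp A$ and $B\perp G$, then $P_{A^c}(B\mid G)=P_A(B)$.*

*Proof.* Part (a) holds because $B\perp A$ means that $BA$ and $BA^c$ are partners.

For (b), put $F=BA$ and consider the function $G\mapsto\mu(F*G)$ on subevents of $A^c$. It is finitely additive, since by (A4) one event can serve in Lemma 6(a) for two disjoint events and their sum. It is constant on classes by Lemma 6(c), and its value at $A^c$ is $\mu(F)$. By Proposition 2,

$$\mu(F*G)=\mu(F)\mu(G).$$

Since $BG\in F*G$, this is the assertion. ∎

So far the measures $P_A$ have been built separately for each pair $A,A^c$. We now show that they agree.

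**Proposition 4.** *If $\emptyset\neq G\subset E\ne\Omega$, then $P_G=P_E(\,\cdot\mid G)$.*

*Proof.* We may assume that $G\ne E$. Put $E_1=G$, $E_2=E^c$ and $E_3=E-G$. For $i=1,2,3$ and $j=1,2$ define a probability on the subevents of $E_i$ by

$$m_{ij}=\begin{cases}P_{E_j}&\text{if }i=j,\\ P_{E_j^c}(\,\cdot\mid E_i)&\text{if }i\ne j.\end{cases}$$

We have to prove that $m_{11}=m_{12}$. Consider the vector measures $v_i=(m_{i1},m_{i2})$.

An event $B$ independent of $E_1$ and $E_2$ is also independent of $E_3$. By Proposition 3(b) it satisfies

$$v_1(BE_1)=v_2(BE_2)=v_3(BE_3). \tag{5}$$

By (A4), every subevent of $E_i$ has the form $BE_i$ for such a $B$. Hence $v_1,v_2,v_3$ have the same range $K\subset\mathbb R^2$. This set is convex by Lyapunov's theorem. It contains $(0,0)$ and $(1,1)$, and it is symmetric about $(\frac12,\frac12)$.

Suppose that $m_{11}\ne m_{12}$. Then $K$ has a point off the diagonal, so $(\frac12,\frac12)$ is an interior point of $K$. Put $w_i=P_{E_1^c}(E_i)>0$ for $i=2,3$. For small $\varepsilon>0$ we can choose $X_i\subset E_i$ with

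$$v_1(X_1)=\big(\tfrac12,\tfrac12\big),\qquad v_2(X_2)=\big(\tfrac12+\varepsilon w_3,\tfrac12\big),\qquad v_3(X_3)=\big(\tfrac12-\varepsilon w_2,\tfrac12\big).$$

The event $B=X_1+X_2+X_3$ then satisfies

$$P_{E_1}(B)=P_{E_1^c}(B)=P_{E_2}(B)=P_{E_2^c}(B)=\tfrac12 .$$

By Proposition 3(a) it is independent of $E_1$ and $E_2$. This contradicts (5). ∎

We can now prove the first of our two theorems. In its statement $\mathcal F$ is again arbitrary.

**Theorem 1.** *A symmetric relation $\perp$ on a Boolean σ-algebra $\mathcal F$ satisfies (A1)–(A5) if and only if there is a nonatomic probability $P$ on $\mathcal F$ such that, for all events $A$ and $B$,*

$$A\perp B\iff P(AB)=P(A)P(B). \tag{6}$$

*In that case no other probability satisfies (6).*

*Proof.* One implication is Example 1. For the other, Lemma 2 lets us pass to the quotient by the null events and lift the resulting probability back to $\mathcal F$.

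For events $X$ and $Y\ne\emptyset$ with $X\cup Y\ne\Omega$ put

$$r(X,Y)=P_E(X)/P_E(Y),$$

where $E\neq\Omega$ contains $X\cup Y$. By Proposition 4 this does not depend on $E$. Consequently $r(X,Y)\,r(Y,Z)=r(X,Z)$ whenever $Y,Z$ are nonempty and $X\cup Y\cup Z\ne\Omega$.

Write $\Omega=C_1+C_2+C_3+C_4$ with all $C_i$ nonempty, and put

$$\nu(X)=\sum_{i=1}^4r(XC_i,C_1).$$

This is a finite, strictly positive, nonatomic measure. Let $P=\nu/\nu(\Omega)$.

For nonempty $X\subset C_i$ and $Y\subset C_j$ we have $X\cup Y\cup C_1\ne\Omega$, and so $r(X,Y)=P(X)/P(Y)$. Thus, for a nontrivial $E$, the quotient $P_E(X)/P(X)$ has one and the same value for all nonempty $X$ contained in any of the events $EC_i$. It follows that $P_E=P(\,\cdot\mid E)$.

For nontrivial $A$, Proposition 3(a) now says that $A\perp B$ exactly when $P(B\mid A)=P(B\mid A^c)$. This is (6). For trivial $A$ both sides of (6) hold.

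Suppose that a probability $Q$ also satisfies (6). The trivial events are then those with $Q=0$ or $Q=1$. A null event cannot have $Q=1$, since all events would then be trivial. So $Q$ vanishes exactly on the null events and passes to the quotient. For nontrivial $A$, partners $F\subset A$ and $G\subset A^c$ satisfy $Q(F\mid A)=Q(G\mid A^c)$. Hence $Q(\,\cdot\mid A)$ is constant on classes of subevents of $A$, and by Proposition 2 it equals $P(\,\cdot\mid A)$. Taking $A=C_1+C_i$ for $i=2,3,4$ gives $Q=P$. ∎

We turn to entropies. Let $\perp$ be an independence and $P$ its probability. For a finite signed measure $\mathfrak m\ll P$ put

$$L_{\mathfrak m}(\mathcal A)=\sum_i\mathfrak m(A_i)\log\frac1{P(A_i)},$$

where $A_i$ runs over the atoms of $\mathcal A$ of positive probability.

We need four facts from [16]. The first three hold for every additive partition entropy $I$, with no assumption of continuity.

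- **(F1)** [16, Proposition 1] Algebras that coincide outside a null event have the same entropy.
- **(F2)** [16, Proposition 2] All algebras $\sigma(C)$ with $P(C)=\frac12$ have the same entropy. We denote it by $\kappa$.
- **(F3)** [16, Proposition 4] There are numbers $\Delta(V,W,\lambda)$, defined for $P(V)=P(W)$ and $\lambda>0$, with the following property. If $V\subset A_1$ and $W\subset A_2$ lie in distinct atoms with $P(A_2)/P(A_1)=\lambda$, then exchanging $V$ and $W$ between these atoms adds $\Delta(V,W,\lambda)$ to the entropy. Moreover $\Delta(V,W,\lambda\lambda')=\Delta(V,W,\lambda)+\Delta(V,W,\lambda')$. For each fixed $\lambda$, and whenever the terms are defined,
$$\begin{aligned}\Delta(U,W)&=\Delta(U,V)+\Delta(V,W),\\ \Delta(V_1+V_2,W_1+W_2)&=\Delta(V_1,W_1)+\Delta(V_2,W_2).\end{aligned} \tag{7}$$
- **(F4)** [16, Lemma 7] Let $\Delta(V,W)$ be defined for $P(V)=P(W)$, satisfy (7), and be uniformly continuous for the pseudometric $P(V\triangle V')$. Then $\Delta(V,W)=\mathfrak m(W)-\mathfrak m(V)$ for a finitely additive $\mathfrak m$ which is continuous for that pseudometric and has $\mathfrak m(\Omega)=0$.

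As $P$ is countably additive, so is the $\mathfrak m$ of (F4). The next proposition shows that subadditivity can replace the continuity assumed in the decomposition theorem of [16].

**Proposition 5.** *Every subadditive additive partition entropy has the form $I=\widetilde I+L_{\mathfrak m}$, where $\mathfrak m\ll P$ is a finite signed measure with $\mathfrak m(\Omega)=0$, and $\widetilde I$ depends only on the positive probabilities of the atoms.*

*Proof.* Subadditivity with $\mathcal A=\mathcal B$ gives $I\ge0$. Given an event $A$, choose $C\perp A$ with $P(C)=\frac12$. Then $P(A\triangle C)=\frac12$ and $\sigma(A,C)=\sigma(A\triangle C,C)$. So $I(\sigma(A))+\kappa\le2\kappa$, and therefore

$$0\le I(\sigma(A))\le\kappa .$$

Let $V,W$ be disjoint, with $P(V)=P(W)=t\in(0,\frac12)$. For $1\le\lambda\le(1-t)/t$ the exchange in (F3) can be carried out in an algebra with two atoms. Hence $|\Delta(V,W,\lambda)|\le\kappa$ for these $\lambda$. An additive function bounded on an interval is linear, so

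$$\Delta(V,W,\lambda)=\Delta(V,W)\log\lambda,\qquad|\Delta(V,W)|\le\kappa\Big/\log\frac{1-t}{t}. \tag{8}$$

For $t=0$ we have $\Delta=0$ by (F1). By (7), we may discard the common part of two events and cut the rest into small pieces. So the first formula in (8) holds for all pairs, and the coefficient $\Delta(V,W)$ satisfies (7). It tends to 0, uniformly, as $P(V)\to0$.

This implies uniform continuity. Indeed, for close pairs $(V,W)$ and $(V',W')$, choose $V_0\subset VV'$ and $W_0\subset WW'$, both of probability $\min(P(VV'),P(WW'))$. Then

$$\Delta(V,W)-\Delta(V',W')=\Delta(V-V_0,W-W_0)-\Delta(V'-V_0,W'-W_0),$$

and the right side is small. Let $\mathfrak m$ be given by (F4).

We finish as in [16]. The exchange in (F3) adds $(\mathfrak m(W)-\mathfrak m(V))\log\lambda$ to $L_{\mathfrak m}$, so it does not change $\widetilde I=I-L_{\mathfrak m}$. By (F1) we may disregard null atoms. If $(A_i)$ and $(B_i)$ are independent partitions with $P(A_i)=P(B_i)$, then exchanging $A_iB_j$ with $A_jB_i$ for all $i<j$ turns the first into the second. Any two partitions with the same probabilities are independent of a third such partition. Hence $\widetilde I$ takes the same value on them. ∎

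**Theorem 2.** *Let $\perp$ satisfy (A1)–(A5), and let $P$ be its probability. A function $I\colon\mathfrak A\to\mathbb R$ is subadditive and satisfies (1) if and only if there are $a,b\ge0$ such that*

$$I(\mathcal A)=a\sum_{i=1}^nP(A_i)\log\frac1{P(A_i)}+b\log n ,$$

*where $A_1,\dots,A_n$ are the atoms of $\mathcal A$ that are not null.*

*Proof.* These functions are well known to be additive and subadditive. Conversely, write $I=\widetilde I+L_{\mathfrak m}$ as in Proposition 5.

Apply Lyapunov's theorem to $(P,\mathfrak m)$. It shows that an event on which $\mathfrak m$ takes the value 0 can be divided, in any given proportions of probability, into events with the same property. Hence every finite joint distribution is realised by a pair of algebras on whose join $\mathfrak m$ vanishes. On such algebras $I=\widetilde I$. So $\widetilde I$, as a function of probability vectors, is additive and subadditive, and it ignores zeros and order. By the theorem of Aczél, Forte and Ng stated in the Introduction, $\widetilde I=aH_1+bH_0$ with $a,b\ge0$.

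It remains to show that $\mathfrak m=0$. Let $P(D)=(1+t)/2$, where $0<t<1$. Divide $D=C_{11}+C_{22}$ and $D^c=C_{12}+C_{21}$ into halves. Let $\mathcal A$ and $\mathcal B$ be generated by the rows and by the columns of the array $(C_{ij})$. Their atoms have probability $\frac12$ and $\mathfrak m(\Omega)=0$, so $I(\mathcal A)=I(\mathcal B)=a+b$. On the other hand,

$$I(\mathcal A\vee\mathcal B)=a\Big(1+H_1\big(\tfrac{1+t}2,\tfrac{1-t}2\big)\Big)+2b-\mathfrak m(D)\log\frac{1+t}{1-t}.$$

Subadditivity therefore gives

$$\mathfrak m(D)\log\frac{1+t}{1-t}\ \ge\ -a\Big(1-H_1\big(\tfrac{1+t}2,\tfrac{1-t}2\big)\Big).$$

As $t\to0$, the right side is $O(t^2)$, while the logarithm has exact order $t$. Let $D$ decrease to a given event $D_0$ of probability $\frac12$. We get $\mathfrak m(D_0)\ge0$. The same holds for $D_0^c$, so $\mathfrak m(D_0)=0$.

Two disjoint events of equal probability can be completed to probability $\frac12$ by one and the same event. So $\mathfrak m$ takes the same value on them. Since $\mathfrak m(\Omega)=0$, it follows that $\mathfrak m$ vanishes on all events of probability $1/k$, $k=1,2,\dots$. By additivity and continuity, $\mathfrak m=0$. ∎

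## 5. Final remarks

Theorem 1 also removes the probability from the hypotheses of the main theorem of [16].

**Corollary 1.** *Let $\perp$ satisfy (A1)–(A5), let $P$ be its probability, and let $I$ satisfy (1). Suppose that $I(\sigma(A_n))\to I(\sigma(A))$ whenever $A$ is nontrivial and $\liminf A_n=\limsup A_n=A$. Then $I=\widetilde I+L_{\mathfrak m}$, where $\widetilde I$ depends only on the probabilities of the atoms, $\mathfrak m\ll P$ and $\mathfrak m(\Omega)=0$. This decomposition is unique.*

*Proof.* If $P(A_n\triangle A)\to0$, then every subsequence has a further subsequence which, after changes by null events, converges to $A$ in the stated sense. By (F1), $I$ is therefore continuous on the algebras with two atoms of positive probability. This is the hypothesis of [16, Theorem 2], whose conclusion is the decomposition above. ∎

Another consequence concerns von Neumann's problem of describing measure algebras algebraically; see [13], [8] and [18].

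**Corollary 2.** *A Boolean σ-algebra carries a strictly positive nonatomic probability if and only if it carries an independence whose only trivial elements are $\emptyset$ and $\Omega$.*

This is immediate from Theorem 1. The countable chain condition and weak distributivity, from which the classical criteria start, are here among the conclusions.

**Remark 1.** We used (A4) only for algebras with at most five atoms. So, apart from the infinite unions in (A1), finitely many first-order conditions on $\perp$ suffice.

**Remark 2.** Spaces with atoms are covered by restriction. A relation on a σ-algebra comes from some probability if and only if it is the restriction of an independence on a larger σ-algebra. For necessity, take the product with $[0,1]$. Sufficiency is Theorem 1.

We have not treated the relations that satisfy only (A1), (A2) and (A4). Example 3 suggests asking whether they all arise as conditional independence given the trivial events.
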